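# Stationarity of mixed-state auto-normal dynamics at a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-state auto-normal dynamics describe lattice data made of exact zeros and Gaussian values. We study the centred causal model on the infinite lattice when its autoregressive part has a unit root. Our main result concerns the plane, with nonnegative coefficients of sum one that are not carried by a line. No symmetry or reversibility is assumed. The Gaussian dynamics then has no invariant law. We prove that every sufficiently small weight $\varepsilon>0$ of the atom at zero creates one, with variance asymptotic to an explicit multiple of $\log(1/\varepsilon)$. The proof renormalises a Lyapunov function. For symmetric coefficients of arbitrary signs, with attractive zeros and in any dimension, we prove a sharp transition in $\varepsilon$. The critical weight vanishes when an integrability exponent of the coefficients exceeds $1/3$, and is positive when this exponent is below $1/3$.

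**Keywords:** mixed-state variable, auto-models, unit root, harness process, pinning, irreversible dynamics

## 1 Introduction

Rainfall maps and motion maps share a feature: many readings are exactly zero, while the others vary continuously. Hardouin and Crivelli [9] model such data by a Markov chain of Markov fields [7], each field being a mixed-state auto-model [10]. In the version they fit to images, a pixel is either zero or Gaussian around a linear combination of the previous frame.

Inference for this model rests on a stationary regime. The ergodicity statements of [9] concern finitely many sites and do not restrict the temporal coefficients. Some restriction is needed, since a single site with coefficient 2 can escape to infinity, and we do not use those statements. The data consist of few frames and many pixels, so we work on the infinite lattice.

The delicate case is a unit root. It occurs when a quantity is transported and mixed without damping, so that the coefficients sum to one. Without the atom, the chain is then Hammersley's serial harness [8], whose variance diverges in the plane. The atom looks too weak to prevent this, since its probability decays like $e^{-m^2/2}$ at height $m$.

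For equilibrium fields the analogous question is known as $\delta$-pinning. Weak pinning localises the planar free field [5], and Bolthausen and Velenik [2] found the asymptotics of its variance. For the membrane model there is a transition in dimension one [3], a positive free energy in higher dimensions [14], and exponential decay of covariances from dimension four on [1, 15]. All these proofs use an explicit Gibbs weight. A current or a wind makes the temporal coefficients asymmetric, and no such weight is then known in general. We know of no earlier proof that weak pinning localises an irreversible planar dynamics of this kind.

Section 2 defines the model. Section 3 proves the main result: in the plane, for nonnegative coefficients of sum one not carried by a line, every sufficiently small atom gives a stationary regime. The variance formula of [2] extends to this setting. Section 4 treats symmetric coefficients of arbitrary signs with attractive zeros, for atoms of any size. Section 5 applies the results to the motion texture model.

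Three questions remain open: uniqueness of the stationary regime, atoms that are not small in the asymmetric case, and the exponent exactly $1/3$ in the symmetric case.

## 2 Mixed-state dynamics on the infinite lattice

### 2.1 The state space

Let $E$ be the disjoint union of $\mathbb R$ and an isolated point, the atom, which has numerical value $0$. We write $z(y)$ for the indicator of the atom, and
$$\operatorname{dist}(y,y')=|y-y'|+|z(y)-z(y')|.$$
For $\varepsilon>0$, the reference measure $\omega$ gives mass $\varepsilon$ to the atom and equals $dy/\sqrt{2\pi}$ on $\mathbb R$. The configuration made of atoms only is $\mathbf 0$.

### 2.2 The Markov chain

Fix finitely supported real families $(a_l)$ and $(\alpha_l)$ on $\mathbb Z^d$, and put $(Ax)_i=\sum_l a_lx_{i+l}$. Given $X(t-1)=x$, write $m=Ax$ and $Y=X(t)$. The $Y_i$ are independent, with densities
$$q_i(y\mid x)\propto\exp\Big\{-\tfrac12y^2+ym_i+z(y)\sum_l\alpha_lz(x_{i+l})\Big\}$$
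with respect to $\omega$. Equivalently, with $\phi(m)=e^{-m^2/2}$, the variable $Y_i$ is the atom with probability
$$\gamma_i=\frac{\varepsilon_i\phi(m_i)}{1+\varepsilon_i\phi(m_i)},\qquad \varepsilon_i=\varepsilon\exp\sum_l\alpha_lz(x_{i+l}). \tag{1}$$
Otherwise $Y_i=m_i+\xi_i$, where the $\xi_i$ are independent standard normal variables. The transition operator is $P$. It is Feller and commutes with translations and with $x\mapsto -x$.

A *stationary regime* is a translation-invariant probability measure $\nu$ on $E^{\mathbb Z^d}$ such that $\nu P=\nu$ and $\nu(x_0^2)<\infty$.

## 3 The cooperative dynamics in the plane

We make the following assumptions.

**(C)** (i) $d=2$, $a_l\ge0$ and $\sum_la_l=1$.
(ii) The support of $a$ is not contained in an affine line.
(iii) $\alpha_l=0$ whenever $a_l=0$.

The $\alpha_l$ may have any signs. Let $p_t$ be the coefficients of $A^t$ and $\Sigma$ the covariance matrix of $a$. Let $\iota$ be the index in $\mathbb Z^2$ of the lattice generated by differences of points of the support of $a$. The local limit theorem gives
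$$\|p_t\|_2^2\sim \frac gt,\qquad v_t:=\sum_{k=0}^t\|p_k\|_2^2\sim g\log t,\qquad g=\frac{\iota}{4\pi\sqrt{\det\Sigma}}.$$
Without the atom, $X_0(t)$ contains an independent Gaussian term of variance $v_{t-1}$, so there is no invariant law.

**Theorem 1** *Assume (C). There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the chain started from $\mathbf 0$ satisfies $\sup_t\mathbb E X_0(t)^2<\infty$, and a stationary regime exists. As $\varepsilon\to0$, this supremum is asymptotic to $g\log(1/\varepsilon)$. Moreover, for any choice of stationary regimes $\nu_\varepsilon$,*
$$\nu_\varepsilon(x_0^2)\sim g\log(1/\varepsilon),$$
*and the law of $x_0/\sqrt{g\log(1/\varepsilon)}$ under $\nu_\varepsilon$ tends to $N(0,1)$.*

The obstacle is that high regions of every size appear somewhere on the lattice, and the atom has almost no effect inside them. Such a region loses mass along its boundary, while the noise it receives has variance proportional to its area. This balance recalls the Imry–Ma argument. We exploit it through a sequence of Lyapunov functions at increasing scales.

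In this section $\varepsilon\le1$, and the constants $c,C$ depend only on $a$ and $\alpha$.

### 3.1 Barriers

By (1), the variables $Y_i-m_i$ have Gaussian tails, uniformly in $x$. The martingale proof of the bounded differences inequality therefore applies [12]. If $|F(y)-F(y')|\le\sum_j\ell_j\operatorname{dist}(y_j,y'_j)$, then, given $x$,
$$\mathbb P\big(|F(Y)-PF(x)|>t\big)\le2e^{-ct^2/\|\ell\|_2^2},\qquad \operatorname{Var}F(Y)\le C\|\ell\|_2^2. \tag{2}$$

A *statistic* is a translation-covariant family $u=(u_i(x))$ such that
$$|u_i(x)-u_i(x')|\le\sum_l\kappa_l\operatorname{dist}(x_{i+l},x'_{i+l})$$
for some finitely supported $\kappa\ge0$. Its prediction, loss and variance are
$$\mu=Pu,\qquad D=Au-Pu,\qquad V=P(u^2)-\mu^2 .$$
Let $e^{-\lambda^3}\le s\le\lambda^{-4}$ and $h=\lambda^{-1/2}$. We call $u$ an *$(s,\lambda)$-barrier* if the following hold for all $x$ and $i$.

**[B1]** $\|\kappa\|_1\le1$ and $\|\kappa\|_2^2\le s$.

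**[B2]** $D_i\ge-s\lambda^2$.

**[B3]** $D_i\ge s\lambda^{-(1+\mu_i)^2}$ whenever $\mu_i\ge h$.

**[B4]** $D_i\ge4\lambda V_i$ whenever $h\le\mu_i\le1/4$.

We now build a better barrier from a given one. Define the convex function
$$\Psi(y)=\begin{cases}\lambda^{-1}e^{\lambda(y-2h)},&y\le2h,\\ y-2h+\lambda^{-1},&y\ge2h.\end{cases}$$
It satisfies $y^+-2h\le\Psi(y)\le y^++\lambda^{-1}$ and $0<\Psi'\le\min(1,\lambda\Psi)$.

By (C), there are linearly independent vectors $e_1,e_2$, each a difference of two points of the support of $a$. Put
$$L=\lceil\lambda^{80}s^{-1/2}\rceil,\qquad B=\{n_1e_1+n_2e_2:\ 0\le n_1,n_2<L\},$$
$$W_i=\Psi(u_i),\qquad u'_i=L^{-2}\sum_{l\in B}W_{i+l}.$$

**Proposition 1** *Assume (C). If $u$ is an $(s,\lambda)$-barrier and $\lambda$ exceeds a constant, then $u'$ is an $(s',\lambda')$-barrier, with $s'=L^{-2}$ and $\lambda'=\lambda^{40}$.*

*Proof:* We have $\lambda^{160}\le sL^2\le2\lambda^{160}$, $\log L\le\lambda^3$, $L\le s^{-21}$ and $h'=\lambda^{-20}$. In particular $s'$ lies in the allowed range. Condition [B1] follows from Young's inequality, since $\Psi$ is 1-Lipschitz.

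Fix $x$, and set $\pi_i=\Psi'(\mu_i)$ and $\theta_i=\sqrt{\pi_i}$.

*– The loss at one site.* Let $\operatorname{Br}(y,y')=\Psi(y)-\Psi(y')-\Psi'(y')(y-y')\ge0$. Then
$$(AW-PW)_i=\pi_iD_i-I_i+\sum_la_l\operatorname{Br}(u_{i+l},\mu_i),\qquad I_i=\mathbb E\operatorname{Br}(u_i(Y),\mu_i). \tag{3}$$
Put $\Delta_i=u_i(Y)-\mu_i$. We have $\Psi''(\mu_i+t)\le\lambda\pi_ie^{\lambda|t|}$. Splitting at $|\Delta_i|=1/(2\lambda)$ and using (2), we get
$$I_i\le\tfrac12\lambda\pi_i\,\mathbb E\big[\Delta_i^2e^{\lambda|\Delta_i|}\big]\le\lambda\pi_i(V_i+se^{-\lambda})\le C\lambda s\pi_i. \tag{4}$$

There are three cases.

- If $h\le\mu_i\le1/4$, then (4), [B3] and [B4] give $I_i\le\pi_iD_i/2$.
- If $\mu_i>1/4$, then $\pi_i=1$, and $I_i\le\mathbb E(2h-u_i(Y))^+\le Ce^{-c\mu_i^2/s}\le D_i/2$ by (2) and [B3].
- If $\mu_i<h$, then $\pi_i\le e^{-\sqrt\lambda}$, and $\pi_iD_i-I_i\ge-C\lambda^2s\pi_i$ by [B2] and (4).

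With $\delta=se^{-\sqrt\lambda/2}$, we obtain in every case
$$\pi_iD_i-I_i\ \ge\ \tfrac12s\pi_i\lambda^{-(1+\mu_i^+)^2}-\delta\,\mathbf 1_{\{\mu_i<h\}}. \tag{5}$$

*– The loss in the box.* We claim that
$$\lambda\operatorname{Br}(y,y')\ge\big(\sqrt{\Psi'(y)}-\sqrt{\Psi'(y')}\big)^2.$$
For $y,y'\le2h$ this follows from $\log t\le2(\sqrt t-1)$. In general, replacing both arguments by their minimum with $2h$ keeps the right side and does not increase the left side.

Write $i\sim j$ when $i,j\in B$ differ by $\pm e_1$ or $\pm e_2$. This makes $B$ an $L\times L$ grid. If $i\sim j$, then $i+l=j+l'$ for some $l,l'$ in the support of $a$. Hence the last terms of (3) at $i$ and at $j$ add up to at least $c\lambda^{-1}(\theta_i-\theta_j)^2$. With all sums restricted to $B$, define
$$\mathcal E=\sum_{i\sim j}(\theta_i-\theta_j)^2+s\sum_{\mu_i\le2}\theta_i^2,\qquad \mathcal F=\frac s2\sum_{\mu_i>2}\lambda^{-(1+\mu_i)^2}.$$
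Averaging over $B$ commutes with $A$. So (3) and (5) give
$$L^2D'_0\ge2\lambda^{-10}\mathcal E+\mathcal F-\delta\,\#\{i\in B:\mu_i<h\}.$$
In particular $D_0'\ge-\delta\ge-s'$, which proves [B2].

Assume from now on that $\mu'_0\ge h'$. Some $i\in B$ has $PW_i\ge h'$. If $\pi_i<1$, then $PW_i=\pi_i/\lambda+I_i\le\pi_i$. Thus $\max_B\pi\ge h'$.

Effective resistances in the grid are at most $C\log L$, so $(\theta_i-\theta_j)^2\le C\mathcal E\log L$ for all $i,j\in B$. Therefore
$$\min_B\pi\le h'/4\quad\Longrightarrow\quad\mathcal E\ge\lambda^{-24}. \tag{6}$$
This applies as soon as some $\mu_i<h$. Since $\delta L^2\le\lambda^{-34}$, the negative term is absorbed:
$$L^2D'_0\ge\lambda^{-10}\mathcal E+\mathcal F. \tag{7}$$

*– Condition [B3].* Suppose that at least a quarter of the sites have $\mu_i\le2$. Either (6) applies or $\mathcal E\ge sL^2h'/16$. In both cases $L^2D'_0\ge\lambda^{-34}\ge1/\lambda'$.

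Otherwise, more than three quarters of the sites have $\mu_i>2$. At least half of all sites have $PW_i\le2\mu'_0$, hence $\mu_i\le2\mu_0'+1$. So $\mathcal F\ge\frac18sL^2\lambda^{-4(1+\mu_0')^2}$, which also suffices.

*– Condition [B4].* The map $y\mapsto\Psi(y\wedge(\mu_i+1/\lambda))$ is $e\pi_i$-Lipschitz. At $y=u_i(Y)$ it differs from $W_i(Y)$ by at most $(\Delta_i-1/\lambda)^+$, whose second moment is at most $Ce^{-c/\sqrt s}$. By (2) and Young's inequality, every finitely supported probability vector $w$ satisfies
$$\operatorname{Var}\sum_iw_iW_i(Y)\le C\sum_iw_i^2\pi_i+L^{-5}. \tag{8}$$
As $\max_B\pi\ge h'\ge1/L$, this gives $V'_0\le CL^{-4}\sum_B\pi_i$.

Now let $\mu_0'\le1/4$. At most a quarter of the sites have $\mu_i>2$, so a median $\bar\pi$ of $\pi$ on $B$ satisfies $sL^2\bar\pi\le4\mathcal E$. If $\theta_i<\theta_j$, then $\mu_i\le2$ and
$$\pi_j-\pi_i=(\theta_j-\theta_i)^2+2\theta_i(\theta_j-\theta_i)\le2s^{-1/2}\big[(\theta_j-\theta_i)^2+s\theta_i^2\big].$$
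This is the Modica–Mortola bound of a perimeter by an energy. The $\ell^1$ Poincaré inequality of the grid yields
$$\sum_B\pi_i\le L^2\bar\pi+CL\sum_{i\sim j}|\pi_i-\pi_j|\le CLs^{-1/2}\mathcal E .$$
With (7) we conclude that $V_0'\le C\lambda^{10}(L\sqrt s)^{-1}D_0'\le D'_0/(4\lambda')$. ∎

**Proposition 2** *Assume (C). Let $u$ be an $(s,\lambda)$-barrier with $u(\mathbf 0)\le0$ and $\lambda$ exceeding a constant. If the chain starts from $\mathbf 0$ or from a stationary regime, then $\|u_0(X(t))^+\|_{L^2}\le1$ for all $t$.*

*Proof:* Iterating Proposition 1 from $u^0=u$ gives barriers $u^k$, with parameters $s_k,\lambda_k,h_k$. They are nonnegative for $k\ge1$. In the first case we restrict time to an arbitrary finite interval $[0,t_0]$. In the second we let time run over $\mathbb Z$. All the laws involved are translation invariant. Put
$$N_k=\sup_t\|u_0^k(X(t))^+\|_{L^2}<\infty .$$

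*– We have $N_k\to0$.* The statistic $u^k$ is at most $1$ plus an average of translates of $(u^0)^+$. So the squares of the $u_0^k(X(t))$ are uniformly integrable, and it suffices to show that the means tend to $0$.

From $\mathbf 0$, induction gives $u^k(\mathbf 0)\le h_k$. Then [B2] bounds the mean by $h_k+t_0s_k\lambda_k^2$.

In a stationary regime the left side of (3) has mean zero. By (5),
$$\mathbb E\big[\lambda_k^{-(1+\mu^k_0)^2};\ \mu^k_0\ge2h_k\big]\le2e^{-\sqrt{\lambda_k}/2}.$$
Hence $\mathbb P(2h_k\le\mu_0^k\le M)\to0$ for every $M$. The $\mu_0^k$ are conditional expectations of a uniformly integrable family, so $\mathbb Eu_0^k=\mathbb E\mu_0^k\to0$.

*– Descent through the scales.* Summing the inequalities $\mathbb E(u_0^k)^+\le2h_k+\mathbb Eu_0^{k+1}$ gives $\mathbb E(u_0^k)^+\le3h_k$ at every time.

Fix $k$, and use the notation of Proposition 1 for $u^k$. Then $\mathbb EW_0=\mathbb Eu_0^{k+1}\le3\lambda^{-20}$. Since $\pi_0\le\lambda\Psi(\mu_0)\le\lambda PW_0$, we get $\mathbb E\pi_0\le3\lambda^{-19}$.

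By (3) and (5), $PW\le AW+\delta$. Let $M_t=W(X(t))-PW(X(t-1))$ and $n=\lceil\lambda^2L^2\rceil$. Then
$$0\le W(X(t))\le A^nW(X(t-n))+n\delta+\sum_{j<n}A^jM_{t-j}.$$
If time $0$ is reached earlier in the first case, we stop there, and the first term becomes $W(\mathbf 0)\le1/\lambda$.

We have $n\delta\le1/\lambda$. By orthogonality and (8), the martingale has second moment at most $Cv_n\lambda^{-19}+nL^{-5}\le\lambda^{-2}$.

For the first term, let $\hat a$ be the Fourier transform of $a$, and put $\chi(\xi)=\sum_{j=1,2}|1-e^{\mathrm i\xi\cdot e_j}|$. The choice of $e_1,e_2$ gives $|\hat a|^2\le1-c\chi^2$. So the convolution $W\mapsto A^n(W-u^{k+1})$ has a symbol bounded by $L\chi e^{-cn\chi^2}\le C/\lambda$. For translation-invariant fields, this implies
$$\|(A^nW)_0\|_{L^2}\le\|u_0^{k+1}\|_{L^2}+C\lambda^{-1}\|W_0\|_{L^2}.$$
Take the supremum over time and use $(u^k)^+\le W+2h_k$. We obtain
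$$N_k\le(1+C/\lambda_k)(N_{k+1}+3h_k).$$
Since $\lambda_{k+1}=\lambda_k^{40}$ and $N_k\to0$, it follows that $N_0\le1$. ∎

### 3.2 The first barrier

The mean effect of the atom at height $m$ is about $-\varepsilon m\phi(m)$. We average it over the Gaussian fluctuations by adding a corrector, as in the classical perturbed test function method. The aim is an inequality valid for every configuration, however high.

By (1) and (C)(iii), there is a constant $C_0\ge1$ such that
$$\gamma_i\le C_0\varepsilon\phi(m_i),\qquad |\gamma_im_i-\varepsilon m_i\phi(m_i)|\le C_0\varepsilon(Az(x))_i+C_0\varepsilon^2\phi(m_i). \tag{9}$$
Fix a small $\eta>0$, and then take $\varepsilon$ small. Set
$$T=\lceil\eta^3g\,\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad\sigma^2=v_T,\qquad b=\eta^2/\sigma .$$
Then $\sigma^2\sim g\log(1/\varepsilon)$ and $\varepsilon T\sim\eta^3\sigma^2$. With $N$ standard normal, define
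$$f_0(m)=\varepsilon\phi(m)\big[-m+b(1+|m|)\big],\qquad f_t(r)=\mathbb Ef_0\big(r+\sqrt{v_t-1}\,N\big).$$
Scalar functions act coordinatewise, and we put
$$R^k(x)=A^kx+C_0\varepsilon A^kz(x)+\sum_{t=0}^{k-1}A^{k-1-t}f_t(A^{t+1}x).$$

**Proposition 3** *Assume (C). For $\eta$ small enough and $\varepsilon<\varepsilon_0(\eta)$, we have*
$$PR^k\le R^{k+1}=AR^k+f_k(A^{k+1}x),\qquad 0\le k\le T. \tag{10}$$
*Moreover $u=R^T/(\eta\sigma)-1$ is a barrier with $\lambda=\sigma^{3/4}$, and $u(\mathbf 0)\le0$.*

*Proof:* The odd part of $f_0$ is $\varepsilon\phi'$. Gaussian convolution therefore gives
$$\|f_t\|_\infty\le C\varepsilon(v_t^{-1}+bv_t^{-1/2}),\qquad\operatorname{Lip}f_t\le C\varepsilon(v_t^{-3/2}+bv_t^{-1}).$$
Since $v_t$ varies slowly, we get, for $k\le T$,
$$\Gamma:=\sum_{t<T}\operatorname{Lip}f_t\le C\eta^3/\sigma,\qquad|R^k-A^kx|\le C_0\varepsilon+C\eta^3\le1. \tag{11}$$

*– The inequality.* Let $G=m+\xi$ be the step without the atom. Then
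$$\mathbb Ef_t(A^{t+1}G)=f_{t+1}(A^{t+2}x),\qquad \mathbb E|Y_i-G_i|\le C_0\varepsilon\phi(m_i)(1+|m_i|).$$
As $A$ preserves order, it follows that
$$R^{k+1}-PR^k\ge A^k\Big[\gamma m+C_0\varepsilon Az(x)+f_0(m)-C_0\varepsilon\gamma-C_0\Gamma\varepsilon\phi(m)(1+|m|)\Big].$$
By (9), the bracket is at least
$$\varepsilon\phi(m)\big[(b-C_0\Gamma)(1+|m|)-2C_0^2\varepsilon\big].$$
This is nonnegative by (11), which proves (10).

*– The barrier.* Completing the square gives
$$f_T(r)=\varepsilon\sigma^{-1}e^{-r^2/2\sigma^2}\,\mathbb E\big[-M+b(1+|M|)\big],\qquad M\sim N(r/\sigma^2,\,1-\sigma^{-2}).$$
For $r\ge\eta\sigma/2$, the expectation is at most $-(1-b)r/\sigma^2+2b\le-\eta/(4\sigma)$.

Take $r=(A^{T+1}x)_i$. By (9) and (11), $|r-\eta\sigma(1+\mu_i)|\le2$. So $\mu_i\ge0$ implies $\eta\sigma/2\le r\le\sigma(1+\mu_i)$. Then (10) yields
$$D_i\ge\frac{\varepsilon}{4\sigma^3}e^{-(1+\mu_i)^2/2}\quad\text{if }\mu_i\ge0,\qquad D_i\ge-\frac{C\varepsilon}{\eta\sigma^3}\quad\text{always}.$$
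We may take $\kappa=2p_T/(\eta\sigma)$ and $s=\|\kappa\|_2^2$. For fixed $\eta$, $s$ is of order $\varepsilon/\sigma^4$. Thus $\varepsilon/\sigma^3$ is of order $s\sigma=s\lambda^{4/3}$, while $V_i\le Cs$. Conditions [B1]–[B4] follow as $\sigma\to\infty$.

Finally, $\log(1/s)$ is of order $\sigma^2=\lambda^{8/3}$, so $s$ is in the allowed range, and $u(\mathbf 0)\le0$ by (11). ∎

*Proof of Theorem 1:* Start from $\mathbf 0$ or from a stationary regime. Propositions 2 and 3 give $\|R_0^T(X(t))^+\|_{L^2}\le2\eta\sigma$.

By (10), $R_0^{T-j}(X(t+j))$ is a supermartingale for $0\le j\le T$, and $R^0(x)\ge x$. Its Doob decomposition gives
$$X_0(t+T)\le R_0^T(X(t))+\mathcal G+\mathcal N,\qquad \mathcal G=\sum_{k<T}\big(A^k\xi(t+T-k)\big)_0\sim N(0,v_{T-1}).$$
The martingale $\mathcal N$ collects the centred contributions of the jumps $Y_i-G_i$ and of the correctors $R^k-A^kx$. The jumps are conditionally independent, with variances at most $C\varepsilon$. The correctors have Lipschitz coefficients $(C_0\varepsilon+\Gamma)p_k$. By (2) and (11),
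$$\mathbb E\mathcal N^2\le C(\varepsilon+\Gamma^2)\sigma^2\le1 .$$
The same argument applies to $-X$. Hence, for all $t\ge0$,
$$\|X_0(t+T)-\mathcal G\|_{L^2}\le4\eta\sigma+2. \tag{12}$$
For the chain started from $\mathbf 0$ and $t<T$, we use $R^t$ in place of $R^T$ and find $\|X_0(t)\|_{L^2}\le\sigma+4$.

The second moments are therefore bounded, and the time averages of the laws of $X(t)$ are tight. Since $P$ is Feller, any limit point is a stationary regime. The asymptotic statements follow from (12), on letting $\varepsilon\to0$ and then $\eta\to0$. ∎

## 4 The symmetric dynamics

We now allow any dimension $d\ge1$, coefficients $a_l$ of any signs and any $\varepsilon>0$, under the following assumption.

**(S)** $a_l=a_{-l}$ and $\alpha_l=\alpha_{-l}\ge0$ for all $l$.

When $|\hat a|\le1$ and $A\ne\pm I$, we define
$$\beta=\sup\Big\{q\ge0:\int_{\mathbb T^d}(1-\hat a^2)^{-q}<\infty\Big\}.$$
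We use a standard consequence of resolution of singularities [17, Chapter 7]. If $|\hat a|$ attains the value $1$, then $0<\beta<\infty$, and for some integer $j\ge0$,
$$|\{1-\hat a^2\le t\}|\asymp t^\beta|\log t|^j\qquad(t\to0). \tag{13}$$

**Theorem 2** *Assume (S). If $\max|\hat a|>1$ or $A=\pm I$, there is no stationary regime. Otherwise there is $\varepsilon_c\in[0,\infty)$ with the following properties.*

*(i) For $\varepsilon<\varepsilon_c$ there is no stationary regime.*

*(ii) For $\varepsilon>\varepsilon_c$ there is a reversible stationary regime $\nu$ with moments of all orders. It satisfies $|\nu(x_0x_j)|\le Ce^{-c|j|}$ for some $c,C>0$, and $P^t\varphi\to\nu(\varphi)$ in $L^2(\nu)$ for every $\varphi\in L^2(\nu)$.*

*(iii) We have $\varepsilon_c=0$ if $\beta>1/3$, and $\varepsilon_c>0$ if $\beta<1/3$.*

### 4.1 Two consecutive frames

Let $r\ge1$ bound the range of $a$ and $\alpha$ in the supremum norm, and write $U^+$ for the $r$-neighbourhood of a set $U$. On $S=\mathbb Z^d\times\{0,1\}$, consider
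$$K=\begin{pmatrix}I&-A\\-A&I\end{pmatrix},\qquad Q(y)=-\tfrac12\langle y,Ky\rangle+\sum_{i,l}\alpha_l\,z(y_{i,0})z(y_{i+l,1}).$$
A *Gibbs measure* is a law whose conditional density on each finite set is proportional to $e^Q$, with respect to products of $\omega$. By positivity, this holds as soon as it holds for single sites, and $e^Q$ is then necessarily integrable on finite sets.

The next statement adapts the entropy argument for finite-state probabilistic cellular automata [4].

**Proposition 4** *Under (S), two consecutive frames $(X,Y)$ of a stationary regime have a Gibbs law.*

*Proof:* Let $H$ denote entropy relative to products of $\omega$. Put $h_0=-\mathbb E\log q_0(Y_0\mid X)$ and $h_1=H(Y_0)$. Both are finite, since the variance is finite. Symmetry, translation invariance and the equality of the laws of $X$ and $Y$ give $h_0=-\mathbb E\log q_0(X_0\mid Y)$.

For a cube $U$, the quantity $\mathcal D(U)=h_0|U|-H(X_U\mid Y_{U^+})$ is thus the mean relative entropy of the conditional law of $X_U$ with respect to $\prod_{i\in U}q_i(\cdot\mid Y)$. It is nonnegative and superadditive. Since $H(X_U)=H(Y_U)$,
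$$H(X_U\mid Y_{U^+})=H(X_U)+H(Y_{U^+}\mid X_U)-H(Y_{U^+})\ge h_0|U^+|-h_1|U^+\setminus U|.$$
So $\mathcal D(U)=o(|U|)$, which forces $\mathcal D=0$ on every cube. Each frame therefore has law $P$ given the other, and the one-site conditional laws are those of $Q$. ∎

If $\max|\hat a|>1$ or $A=\pm I$, some finite principal submatrix $K_\Lambda$ is not positive definite. Then $e^Q$ is not integrable on $\Lambda$, which proves the first assertion of Theorem 2. From now on $0\le K\le2$, and every $K_\Lambda$ is positive definite.

### 4.2 The set of zeros

For $Z\subset S$, define
$$v(i\mid Z)=\sup\{f_i^2:\ f\text{ finitely supported},\ f|_Z=0,\ \langle f,Kf\rangle\le1\}.$$
This decreases with $Z$, and is at least $1$ when $i\notin Z$. If $U=Z^c$ is finite and contains $i$, it equals $(K_U^{-1})_{ii}$.

Consider the field on a finite set $\Lambda$ with atoms outside. Let $\zeta_\Lambda$ be the law of its set of atoms $\mathcal Z\supset\Lambda^c$. Given $\mathcal Z$, the field is centred Gaussian with covariance $K_{\mathcal Z^c}^{-1}$. Gaussian integration gives, for $i\notin Z$,
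$$\frac{\zeta_\Lambda(Z\cup\{i\})}{\zeta_\Lambda(Z)}=\varepsilon\,e^{J_i(Z)}\,v(i\mid Z)^{-1/2}, \tag{14}$$
where $J_i(Z)\in[0,\sum_l\alpha_l]$ is the interaction of $i$ with $Z$.

These odds increase with $Z$ and $\varepsilon$, so the FKG and Holley inequalities apply [6]. Positive association of pinned sets was observed by Schweiger [15]. As $\Lambda\uparrow S$, the laws $\zeta_\Lambda$ decrease to a law $\zeta$, invariant under translations and exchange of the layers. Its density $\rho(\varepsilon)$ is nondecreasing and at most $C\varepsilon$. We set
$$\varepsilon_c=\inf\{\varepsilon:\rho(\varepsilon)>0\}.$$

Any other boundary condition can only lower $J_i$, and multiplies (14) by a Gaussian factor at most $1$. The set of atoms of every Gibbs measure is therefore dominated by $\zeta$. That set contains each site with positive probability, so a Gibbs measure requires $\rho>0$. With Proposition 4, this proves (i).

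Differentiating in $\log\varepsilon$ gives, along cubes,
$$\tau:=\lim-\frac1{|\Lambda|}\log\zeta_\Lambda(\mathcal Z\cap\Lambda=\emptyset)=\int_0^\varepsilon\rho(t)\frac{dt}t .$$
Thus $\tau>0$ exactly when $\varepsilon>\varepsilon_c$.

*Proof of (iii) and of $\varepsilon_c<\infty$:*

*– Lower bound.* Let $G=K_\Lambda^{-1}$ and $\Xi=\sum_{Z\subset\Lambda}\varepsilon^{|Z|}(\det G_Z)^{-1/2}$. By (14), $\Xi\le1/\zeta_\Lambda(\mathcal Z\cap\Lambda=\emptyset)$. For $t>0$, Hölder's inequality gives
$$\big(1+(\varepsilon^2t)^{1/3}\big)^{|\Lambda|}\le\Xi^{2/3}\Big(\sum_Zt^{|Z|}\det G_Z\Big)^{1/3}=\Xi^{2/3}\det(I+tG)^{1/3}.$$
The function $k\mapsto\log(1+t/k)$ is convex. Applying Jensen's inequality to each eigenvector of $K_\Lambda$, we obtain
$$\tau\ge\frac32\log\big(1+(\varepsilon^2t)^{1/3}\big)-\frac14\sum_\pm\int_{\mathbb T^d}\log\Big(1+\frac t{1\pm\hat a}\Big)\frac{d\xi}{(2\pi)^d}.$$
The integrals are $O(t^q)$ for every $0<q<\min(\beta,1)$. So $\tau>0$ for large $\varepsilon$. If $\beta>1/3$, taking $t$ small gives $\tau>0$ for every $\varepsilon$.

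*– Upper bound.* Let $\beta<q<1/3$ and $R=(K+t)^{-1}$, with $0<t\le1$. By (13), $R_{ii}\ge ct^{q-1}$. Put $Z=\mathcal Z\cap\Lambda^+$ and $b_i=R_{iZ}R_{ZZ}^{-1}R_{Zi}\ge0$.

The function $f=R_{\cdot i}-R_{\cdot Z}R_{ZZ}^{-1}R_{Zi}$ vanishes on $Z$ and satisfies
$$f_i=\langle f,(K+t)f\rangle=R_{ii}-b_i.$$
Since $f$ vanishes on $\Lambda^+\setminus\Lambda$, restricting it to $\Lambda$ does not increase its energy. Hence $v(i\mid\mathcal Z)\ge R_{ii}-b_i$ for $i\in\Lambda$. Moreover,
$$\sum_ib_i=\operatorname{tr}\big(R_{ZZ}^{-1}(R^2)_{ZZ}\big)\le|Z|/t .$$
So at most $C|Z|t^{-q}$ sites of $\Lambda$ have $v(i\mid\mathcal Z)<ct^{q-1}/2$. As $q<(1-q)/2$, summation over dyadic $t$ gives
$$\sum_{i\in\Lambda\setminus\mathcal Z}v(i\mid\mathcal Z)^{-1/2}\le C|\mathcal Z\cap\Lambda^+|.$$
By (14), $\mathbb E|\mathcal Z\cap\Lambda|\le C\varepsilon\,\mathbb E|\mathcal Z\cap\Lambda^+|$. Thus $\rho\le C\varepsilon\rho$, and $\rho=0$ for small $\varepsilon$. ∎

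### 4.3 The stationary phase

Let $\varepsilon>\varepsilon_c$. Constants may now depend on $\varepsilon$. Let $\mathcal B$ contain each site of $S$ independently, with probability $p=1-e^{-\tau}$. The next proof follows an idea of Liggett and Steif [13].

**Proposition 5** *For every cube $\Lambda$, $\zeta_\Lambda$ dominates the law of $\mathcal B$.*

*Proof:* Order the pairs $\{i\}\times\{0,1\}$ lexicographically. Consider the law of the atoms in one pair, given that the earlier pairs of $\Lambda$ contain none. By Holley's inequality, any other conditioning on these pairs gives a larger law. The same inequality shows that this law decreases to a limit $\varpi$ as $\Lambda\uparrow S$.

So $\mathcal Z$ dominates independent pairs of law $\varpi$. The chain rule gives $\varpi(\emptyset)=e^{-2\tau}=(1-p)^2$. The law $\varpi$ is symmetric and positively associated. Hence it contains each site with probability at least $p$, and both sites with probability at least $p^2$. This covers all increasing events of a pair. ∎

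**Proposition 6** *The variable $v(0\mid\mathcal B)$ has moments of all orders. Moreover, for finite sets $U$ and inverses extended by zero,*
$$\mathbb E\sup_{U\subset\mathcal B^c}|(K_U^{-1})_{0j}|\le Ce^{-c|j|}.$$

*Proof:* Write $S_n=[-n,n]^d\times\{0,1\}$.

*– Moments.* Let $\ell_n$ be the smallest eigenvalue of $K$ on $S_{rn}\setminus\mathcal B$. Expanding $K_U^{-1}=\frac12\sum_n(I-K_U/2)^n$ and using the finite range, we get
$$v(0\mid\mathcal B)\le\tfrac12\sum_ne^{-n\ell_n/2}.$$

Let $\Pi$ be the spectral projection of $K$ on $[0,n^{-1/2}]$. By (13), $\Pi_{ii}\le Cn^{-q}$ for some $q>0$. The operator $\Pi\mathbf 1_{S_{rn}\setminus\mathcal B}\Pi$ is a sum of independent positive terms of norm at most $Cn^{-q}$. It acts in dimension at most $|S_{rn}|$, and its mean has norm at most $1-p$. By the matrix Chernoff bound [16, Theorem 1.1], its norm exceeds $1-p/2$ with probability at most $|S_{rn}|e^{-cn^q}$.

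Outside this event, every $f$ supported in $S_{rn}\setminus\mathcal B$ has $\|(I-\Pi)f\|^2\ge p\|f\|^2/2$. So $\ell_n\ge pn^{-1/2}/2$, and the series has moments of all orders.

*– Random zeros determine solutions.* Put $h=\lceil2n/p\rceil$, $L=2nhr$ and $L_k=L-khr$. We may assume that $\mathcal B$ contains independent Bernoulli sets $\mathcal B_1,\dots,\mathcal B_n$ of density $p/n$.

Let $F_0$ be the space of functions on $S_L$ with $Kf=0$ on $S_{L-r}$. Let $F_k'$ be the subspace of $F_{k-1}$ vanishing on $\mathcal B_k$, and let $F_k$ be its restriction to $S_{L_k}$.

Scan the sites in turn, as in the sampling lemma of [11]. At each site where the current space does not vanish identically, its dimension drops with probability $p/n$. So the joint support of $F_k'$ has mean size at most $(n/p)\,\mathbb E\dim F_{k-1}$.

There are $h$ disjoint shells of width $r$ between $S_{L_k}$ and $S_{L_{k-1}}$. A solution vanishing on a shell vanishes inside it, because every $K_\Lambda$ is invertible. Each shell therefore contains at least $\dim F_k$ points of the joint support. This gives $\mathbb E\dim F_k\le\frac12\mathbb E\dim F_{k-1}$, and so
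$$\mathbb P(F_n\ne0)\le2^{-n}|S_L|\longrightarrow0 .$$

When $F_n=0$, linear algebra gives a constant $C_L$ such that
$$\sum_{S_{L/2}}f^2\le C_L\sum_{S_{L-r}}(Kf)^2\quad\text{whenever }f|_{\mathcal B}=0. \tag{15}$$
The constant is deterministic, since $\mathcal B\cap S_L$ takes finitely many values.

*– Decay.* Tile $S$ by blocks of side $L/2$. Call a block, and its sites, good when the translate of (15) centred at its corner holds. Since $K^2\le2K$, every finitely supported $f$ vanishing on $\mathcal B$ satisfies $\sum_{\rm good}f^2\le C\langle f,Kf\rangle$.

Consider paths from $0$ to $j$ with steps of length at most $r$. Let $\mathsf d(j)$ be the least possible number of steps with both ends good. Each block that a path leaves contributes such a step, provided that it and all its neighbours are good. Goodness has a bounded range of dependence in block units, and probability close to $1$ for large $n$. The usual Peierls count then gives $\mathbb P(\mathsf d(j)\le c|j|)\le Ce^{-c|j|}$.

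We finish with an Agmon estimate; a related weighted distance appears in [1]. Let $f=(K_U^{-1})_{\cdot0}$ and $w=e^{\kappa\mathsf d}$. Then
$$\langle wf,Kwf\rangle=f_0-\tfrac12\sum_{i,j}K_{ij}(w_i-w_j)^2f_if_j\le f_0+C\kappa^2\sum_{\rm good}(wf)^2 .$$
For small $\kappa$ this gives $\langle wf,Kwf\rangle\le2v(0\mid\mathcal B)$. Hence
$$f_j^2\le2v(0\mid\mathcal B)\,v(j\mid\mathcal B)\,e^{-2\kappa\mathsf d(j)}.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of (ii):* Along increasing cubes, couple the sets of atoms so that they decrease to $\mathcal Z\supset\mathcal B$. The conditional covariances increase as quadratic forms. By Proposition 6 they have a finite limit, which depends only on $\mathcal Z$.

The fields therefore converge in total variation on each finite set. The limit $\mathbb Q$ is a Gibbs measure, invariant under translations and exchange of the layers. It has moments of all orders and exponentially decaying covariances. Its marginal $\nu$ on one layer is a reversible stationary regime.

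We show that $\mathbb Q$ is extremal. Write it as a nontrivial mixture of two Gibbs measures. Their sets of atoms are dominated by $\zeta$, so both have law $\zeta$. Given $\mathcal Z$ and the values outside $\Lambda$, the field in $\Lambda$ is Gaussian, with covariance $K_{\Lambda\setminus\mathcal Z}^{-1}$ and some mean $b^\Lambda$. Moreover,
$$\mathbb Q\big[(b_i^\Lambda)^2\big]=\mathbb Q\big[v(i\mid\mathcal Z)-v(i\mid\mathcal Z\cup\Lambda^c)\big]\to0 .$$
The same convergence holds under each component, so both components equal $\mathbb Q$.

Now let $P\varphi=\pm\varphi$ in $L^2(\nu)$. Then $\varphi(Y)=\pm\varphi(X)$ almost surely, so the event $\{\varphi(X)>t\}$ is determined by either layer. Conditioning on this event or on its complement preserves the one-site conditional laws. By extremality the event is trivial, and $\varphi$ is constant. Since $P$ is self-adjoint, the spectral theorem gives the convergence stated in (ii). ∎

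## 5 Application

The motion texture model of [9] has $d=2$ and a nine-point temporal neighbourhood. Its parameters there are $(a,b,c,\{\varepsilon_l\},\{\alpha_l\})$. When $c=0$, multiplying the field by $\sqrt{2b}$ gives the chain of Section 2, with
$$a_l=\frac{\varepsilon_l}{2b},\qquad\varepsilon=\sqrt{b/\pi}\,\exp\Big(-a-\sum_l\alpha_l\Big).$$

**Corollary** *Assume (S), and let the coefficients $a_l$ be supported in $\{-1,0,1\}^d$. For every $\varepsilon>0$, a stationary regime exists if and only if $\max|\hat a|\le1$ and $A\neq\pm I$.*

*Proof:* By Theorem 2, it suffices to show that $\beta\ge1/2$ under the stated condition. As a function of its last variable, $1\pm\hat a$ has the form $b_0+b_1\cos(\xi-\xi_0)$ with $|b_1|\le b_0$. For $q<1/2$, the integral of its power $-q$ is at most $C_qb_0^{-q}$. The function $b_0$ has the same form in each remaining variable. Iterating, we reach the constant $1\pm a_0>0$. ∎

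Thus the atom stabilises every nontrivial unit root of the centred symmetric nine-point model with attractive zeros. Longer memory in space can change this. For
$$\hat a(\xi)=1-\tfrac1{81}(\cos\xi_1+\cos\xi_2-1)^4$$
we have $\beta=1/4$, and a stationary regime requires a minimal weight of the atom.

For a texture carried by a current, the symmetry assumption has to be dropped. The simplest example is
$$m_i=\tfrac13\big(x_i+x_{i+(1,0)}+x_{i+(0,1)}\big),\qquad\alpha=0 .$$
Here $\iota=1$ and $\det\Sigma=1/27$. Without the atom, the variance grows like $\frac{3\sqrt3}{4\pi}\log t$. By Theorem 1, every sufficiently small atom stops this growth, at a level asymptotic to $\frac{3\sqrt3}{4\pi}\log(1/\varepsilon)$.
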